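# Exact Asymptotic Risks for Graphical Kernel Ridge Regression and Minimax Node Regression in Latent Position Models

Claude

*Autonomous unpublished manuscript*

**Résumé** – Nous calculons le risque asymptotique exact de la régression ridge graphique (GKRR) dans un modèle à positions latentes. Sa vitesse est $n^{-r/(r+2)}$, contre $n^{-r/(r+4)}$ pour la borne connue. Nous déterminons ensuite la vitesse minimax et, hors d'une courbe critique, sa constante exacte.

**Abstract** – Graphical Kernel Ridge Regression (GKRR) predicts a missing node label by using the adjacency matrix of a latent position graph as a kernel matrix. Its known risk bound for signals of regularity $r$ is $n^{-r/(r+4)}$. We improve this to $n^{-r/(r+2)}$, prove a matching lower bound and compute the leading constant. We then determine the best risk of any estimator when the kernel eigenvalues decay like $j^{-b}$. If $r+1/b<2$, it is asymptotic to $R^2(4n)^{-r/2}$, where $R$ is the radius of the signal class, and a tuning-free estimator attains it. If $r+1/b>2$, it is Pinsker's bound, constant included, as though the latent positions were observed.

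## 1 Introduction

In *node regression* one sees a graph on $n+1$ nodes and labels $\boldsymbol y=(y_1,\dots,y_n)$, and predicts the signal at node $n+1$. In a Latent Position Model (LPM) with a positive semidefinite (PSD) kernel, the adjacency matrix is a noisy kernel matrix. This led Gjorgjevski, Keriven, Barthelmé and De Castro [10] to the **GKRR** estimator

$$\hat g_\lambda=\tfrac1n\,\boldsymbol a_{n+1}^t(\bar A+\lambda)^{-1}\boldsymbol y. \tag{1}$$

Here $\bar A$ is the adjacency matrix of the labeled nodes divided by $n$, and $\boldsymbol a_{n+1}$ lists the edges of node $n+1$.

For regularity $1\le r\le2$, Theorem 4.1 of [10] bounds the risk of (1) by $\lambda^r+1/(n\lambda^4)$, up to constants and logarithms. The resulting rate is $n^{-r/(r+4)}$, and we know of no later improvement. The authors conjecture that GKRR cannot beat $n^{-r/(r+2)}$, suspect that other spectral methods are similarly limited, and leave the minimax rate open.

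We prove the following.

1. **GKRR** has risk at most $8R^2\lambda^r+5\sigma^2/(n\lambda^2)$ for every kernel. Under mild spectral conditions its optimally tuned risk is of exact order $n^{-r/(r+2)}$, as conjectured, and we find the constant (Theorem 4.1).
2. **A different spectral filter** achieves $n^{-r/(r+1)}$ for every kernel and every $r\ge1$ (Theorem 4.2).
3. **The minimax risk** under eigenvalue decay $Lj^{-b}$ has order $\max(\mathcal E_n,\mathcal P_n)$ for all $r>0$ and $b>1$, where

$$\mathcal E_n=\frac{R^2}{(4n)^{r/2}},\qquad \mathcal P_n=\big((br+1)L^rR^2\big)^{\frac1{br+1}}\Big(\frac{br\,\sigma^2}{(br+2)\,n}\Big)^{\frac{br}{br+1}}. \tag{2}$$

   The constant is exact whenever $r+1/b\neq2$ (Theorems 4.2 and 4.3).

## 2 Background on LPMs

LPMs go back to [12]. Here a *model* consists of a compact set $\mathcal Q$ in some Euclidean space, a probability measure $\rho$ with support $\mathcal Q$, and a continuous PSD kernel $k:\mathcal Q^2\to[0,1]$ with $k(x,x)=1$. The hidden positions $x_i$ are i.i.d. with law $\rho$. Given the positions, the edges $a_{ij}=a_{ji}$, $i<j$, are independent Bernoulli variables with means $k_{ij}=k(x_i,x_j)$, and $a_{ii}=1$. We write $X_n$, $A_n$, $K_n$ for the positions, adjacency matrix and kernel matrix of the first $n$ nodes.

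Earlier work on supervised learning in LPMs treats consistent spectral classification [19], local averaging of Hölder signals [11] and inductive generalization [14]. Outside graphs, the closest work is by Dang, Patil and Rinaldo [8], on Gaussian linear regression with noisy covariates. They obtain a two-term minimax rate, up to constants, and show the benefit of discarding the noise bulk of the spectrum.

We borrow several ideas. The constant in $\mathcal E_n$ comes from the transition for spiked random matrices [2, 3], which we approach through spectral measures as in [16]. Our pilot estimate is singular value thresholding [7]. We equalize noise variances by adding noise, where [15] does so by rescaling. The lower bound uses the information-percolation method of Polyanskiy and Wu [18] and of Abbe and Boix-Adserà [1].

## 3 Nonparametric regression

The labels are $y_i=f(x_i)+\epsilon_i$. The errors are centered with variance $\sigma^2>0$, and are independent of each other and of everything else.

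### 3.1 Learning with kernels

Let $k(x,z)=\sum_jt_j\phi_j(x)\phi_j(z)$ be the Mercer expansion, with $t_1\ge t_2\ge\cdots$ and $\sum_j t_j=1$. For $r>0$, the **source condition** is

$$f\in\mathcal H_r(R)=\Big\{\sum_{j:\,t_j>0}\theta_j\phi_j:\ \sum_j\theta_j^2t_j^{-r}\le R^2\Big\}.$$

For $b>1$, let $\mathcal K(b,L)$ be the set of models with $\limsup_j j^bt_j\le L$. With observed positions, the benchmark is the fast rate $n^{-br/(br+1)}$ [6, 4]. The quantity $\mathcal P_n$ is Pinsker's exact risk for the corresponding Gaussian sequence model [17].

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, and $k_x=k(\cdot,x)$. Write $\|\cdot\|_\rho$ for the $L^2(\rho)$ norm, and give $\mathbb R^n$ the norm $\|w\|_n^2=\frac1n\sum w_i^2$. Define

$$S:\mathcal H\to\mathbb R^n,\quad Sh=(h(x_i))_i,\qquad \Sigma_n=S^*S,\qquad \Sigma=\mathbb E\,k_x\otimes k_x.$$

Then $\bar K:=K_n/n=SS^*$, the eigenvalues of $\Sigma$ are the $t_j$, and $\|h\|_\rho=\|\Sigma^{1/2}h\|_{\mathcal H}$. Put $\mathbf f=(f(x_i))_i$ and $E=\bar A-\bar K$. If $r\ge1$, then $f=\Sigma^{(r-1)/2}h$ with $\|h\|_{\mathcal H}\le R$, and so $\|f\|_\infty\le R$.

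### 3.2 Sampling estimates

An event holds *with overwhelming probability* (w.o.p.) if, for each $\eta>0$, it fails with probability at most $C_\eta n^{-\eta}$, where $C_\eta$ does not depend on the model. We may therefore take $n$ large throughout. Set

$$\delta=4n^{-1/2},\qquad \tau=n^{-3/4},\qquad \alpha=3n^{-1/10}.$$

**Lemma 1** *The following hold w.o.p., the first also conditionally on the positions:*

$$\|E\|\le\delta,\qquad \|\Sigma_n-\Sigma\|\le\frac{\log n}{\sqrt n},\qquad \frac{\Sigma+\tau}{1+\alpha}\preceq\Sigma_n+\tau\preceq(1+\alpha)(\Sigma+\tau). \tag{3}$$

*On this event $\lambda_j(\bar K)\le2t_j+\tau$ for all $j$. Moreover, for $1\le r\le2$ and all $f\in\mathcal H_r(R)$,*

$$\|(\bar K+\tau)^{-r/2}\mathbf f\|_n^2\le(1+\alpha)R^2. \tag{4}$$

*For every $0<r\le2$, the left side of (4) has expectation at most $(1+o(1))R^2$.*

*Proof.* For a Euclidean unit vector $u$, Hoeffding's inequality gives $\mathbb P(|u^t(A_n-K_n)u|>2\sqrt n\mid X_n)\le2e^{-4n}$. A $1/4$-net with at most $9^n$ points gives the first bound.

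Next we use [13, Theorem 4]. Let $Y_i$ be i.i.d., centered and self-adjoint, with $\|Y_i\|\le U$, $\|\mathbb EY_i^2\|\le U$ and $\operatorname{tr}\mathbb EY_i^2\le U^2$. Then

$$\mathbb P\Big(\Big\|\frac1n\sum Y_i\Big\|>\sqrt{\frac{2Us}n}+\frac{Us}{3n}\Big)\le\frac{2Us}{e^s-s-1}.$$

This bound is dimension-free, so it extends to $\mathcal H$ by finite-rank compression. Take $Y_i=z_i\otimes z_i-\mathbb E\,z_i\otimes z_i$. The second bound in (3) follows with $z_i=k_{x_i}$, $U=1$, $s=\log^{3/2}n$. The third follows with $z_i=(\Sigma+\tau)^{-1/2}k_{x_i}$, $U=1/\tau$, $s=n^{1/20}$. The min-max principle gives the eigenvalue bound.

For $1\le r\le2$ the map $t\mapsto t^{r-1}$ is operator monotone. Hence

$$S\Sigma^{r-1}S^*\preceq(1+\alpha)S(\Sigma_n+\tau)^{r-1}S^*\preceq(1+\alpha)(\bar K+\tau)^r,$$

which proves (4). The left side of (4) never exceeds $R^2\tau^{-2}$, so the bound in expectation follows.

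For $r<1$ and $s>0$, the variational form of ridge regression gives

$$\mathbb E\langle\mathbf f,(\bar K+s)^{-1}\mathbf f\rangle_n=\mathbb E\min_h\Big[\frac{\|\mathbf f-Sh\|_n^2}s+\|h\|^2_{\mathcal H}\Big]\le\min_h\Big[\frac{\|f-h\|_\rho^2}s+\|h\|_{\mathcal H}^2\Big]=\sum_j\frac{\theta_j^2}{t_j+s}.$$

Integrate this using $t^{-r}=\frac{\sin\pi r}{\pi}\int_0^\infty s^{-r}(t+s)^{-1}ds$. ∎

## 4 Node Regression

As in [10], the risk conditional on the labeled part of the graph is

$$\mathcal R^{\rm G}_f(\hat g)=\mathbb E\big[(\hat g-f(x_{n+1}))^2\mid X_n,A_n\big],\qquad \mathcal R^{\rm G}(\hat g)=\sup_{f\in\mathcal H_r(R)}\mathcal R^{\rm G}_f(\hat g).$$

The minimax statements use the averaged risk $\bar{\mathcal R}(\hat g)=\sup_{f\in\mathcal H_r(R)}\mathbb E\,\mathcal R_f^{\rm G}(\hat g)$. An estimator is a possibly randomized function of $(A_{n+1},\boldsymbol y)$.

### 4.1 Graphical Kernel Ridge (GKRR)

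Let $\mathcal R^{\rm G}_{\rm KRR}$ be the infimum of $\mathcal R^{\rm G}(\hat g_\lambda)$ over all $\lambda>0$ for which (1) is defined. Put

$$v=\iint k(1-k)\,d\rho\,d\rho,\qquad c_r=\tfrac14r^r(2-r)^{2-r}\quad(c_2=1).$$

**Theorem 4.1** *Let $1\le r\le2$. The following hold w.o.p.*

*(i) For every model, simultaneously for all $\lambda\ge8/\sqrt n$,*

$$\mathcal R^{\rm G}(\hat g_\lambda)\le8R^2\lambda^r+\frac{5\sigma^2}{n\lambda^2}.$$

*(ii) If all $t_j>0$ and $\inf_j t_{j+1}/t_j>0$, then $\mathcal R^{\rm G}_{\rm KRR}\asymp n^{-r/(r+2)}$. If moreover $t_{j+1}/t_j\to1$, then*

$$\mathcal R^{\rm G}_{\rm KRR}=(1+o(1))\,\frac{r+2}2\,(c_rR^2)^{\frac2{r+2}}\Big(\frac{2\sigma^2v}{rn}\Big)^{\frac r{r+2}}.$$

*Proof.* Put $F=(\bar A+\lambda)^{-1}$, $w=F\mathbf f$ and $v_i=\int k(x,x_i)(1-k(x,x_i))\,d\rho(x)\le1/4$. Let $Z$ be $S^*$ viewed as a map into $L^2(\rho)$, so that $\|Z\|_{\rm HS}\le1$. Averaging over the new edges, the new position and the errors gives

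$$\mathcal R_f^{\rm G}(\hat g_\lambda)=\|Zw-f\|_\rho^2+\frac1{n^2}\sum_iv_iw_i^2+\frac{\sigma^2}n\|ZF\|_{\rm HS}^2+\frac{\sigma^2}{n^2}\sum_iv_i(F^2)_{ii}. \tag{5}$$

Call these terms $T_1,\dots,T_4$. We work on the event (3), and first assume $\lambda\ge2\delta$.

Let $G=(\bar K+\lambda)^{-1}$. Then $F=(I+GE)^{-1}G=G(I+EG)^{-1}$ and $\|GE\|\le1/2$. By (4),

$$\|w\|_n\le2\sqrt{1+\alpha}\,R\lambda^{r/2-1}.$$

Also $Z^*Z=S\Sigma S^*\preceq(1+\alpha)\bar K(\bar K+\tau)$ and $\operatorname{tr}\bar K=1$. Thus $\|ZG\|^2\le1+\alpha$ and $\|ZG\|_{\rm HS}^2\le2/\lambda$. With $\bar v=\frac1n\sum v_i$, we obtain

$$T_2\le\frac{2R^2\lambda^r}{n\lambda^2},\qquad T_3\le\frac{\sigma^2}n\min\Big(\frac4{\lambda^2},\frac8\lambda\Big),\qquad T_4\le\frac{\sigma^2\bar v}{n(\lambda-\delta)^2}. \tag{6}$$

For $T_1$, the identity $w=G\mathbf f-GEw$ gives

$$f-Zw=\lambda(\Sigma_n+\lambda)^{-1}f+ZGEw.$$

The last term has norm at most $3(\delta/\lambda)R\lambda^{r/2}$. By (3),

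$$(\Sigma_n+\lambda)^{-1}=(\Sigma+\lambda)^{-1/2}(I+\Delta)(\Sigma+\lambda)^{-1/2},\qquad\|\Delta\|\le\alpha,$$

and $\|(\Sigma+\lambda)^{-1/2}f\|_{\mathcal H}\le R\lambda^{r/2-1}$. Therefore

$$\Big|\sqrt{T_1}-\|\lambda(\Sigma+\lambda)^{-1}f\|_\rho\Big|\le(\alpha+3\delta/\lambda)R\lambda^{r/2}. \tag{7}$$

The supremum over $f$ of $\|\lambda(\Sigma+\lambda)^{-1}f\|^2_\rho$ is $R^2\mathcal B(\lambda)$, where

$$\mathcal B(\lambda)=\sup_j\frac{\lambda^2t_j^r}{(t_j+\lambda)^2}\le\lambda^r.$$

Together with (6) and (7), this proves (i).

For (ii), we need a lower bound valid for *every* admissible $\lambda$, including values inside the noise bulk. Cauchy–Schwarz gives $(F^2)_{ii}\,((\bar A+\lambda)^2)_{ii}\ge1$. The entries of $\bar A$ lie in $[0,1/n]$, so

$$T_4\ge\frac{\sigma^2\bar v}{n\lambda^2+2\lambda+1}. \tag{8}$$

By Hoeffding's inequality, $\bar v=v+o(1)$ w.o.p. Here $v>0$, because a continuous $\{0,1\}$-valued kernel on a compact set has finite rank.

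Let $\lambda_n=n^{-1/(r+2)}$ and $\Lambda=4t_1^{-r/2}$, and fix a small $\gamma>0$. There are three ranges of $\lambda$.

- If $\lambda<\gamma\lambda_n$, then by (8) the risk is at least $(1-o(1))\sigma^2v\gamma^{-2}\lambda_n^r$. For small $\gamma$ this exceeds the bound (i) at $\lambda_n$.
- If $\lambda>\Lambda$, take $f=Rt_1^{r/2}\phi_1$. Then $\|Zw\|_\rho\le2R/\lambda$, so the risk is at least $R^2t_1^r/4$.
- Uniformly on $[\gamma\lambda_n,\Lambda]$, (6)–(8) give
$$\mathcal R^{\rm G}(\hat g_\lambda)=R^2\mathcal B(\lambda)+\frac{\sigma^2v}{n\lambda^2}+o(\lambda^r).$$

If $\inf t_{j+1}/t_j>0$, each $\lambda\le\Lambda$ is comparable to some $t_j$. Hence $\mathcal B(\lambda)\asymp\lambda^r$, which gives the order. If $t_{j+1}/t_j\to1$, then as $\lambda\to0$,

$$\mathcal B(\lambda)/\lambda^r\to\sup_{u>0}u^r(1+u)^{-2}=c_r.$$

Minimizing $c_rR^2\lambda^r+\sigma^2v/(n\lambda^2)$ gives the constant. ∎

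The same proof applies with $\bar K$ in place of $\bar A$. So the oracle estimator of [10] has the same asymptotic risk as GKRR.

### 4.2 Minimax upper bound

The loss in (8) arises because the ridge inverse amplifies all the directions in the noise bulk. We now remove those directions.

Let $N=n+1$. **In this subsection, $\bar A,\bar K,E,S,\mathbf f,\delta,\tau$ refer to all $N$ nodes.** For a matrix $0\preceq M\preceq I$ computed from the graph, define

$$\hat g_M=\sum_{i\le n}M_{Ni}\,y_i.$$

We use two choices of $M$. Below, $\mathbb I(Y>c)$ is the spectral projector of $Y$ on $(c,\infty)$.

**Pinsker filter.** Take $M_\mu=h_\mu(\bar A)$, where $h_\mu(t)=1-(\mu/t)^{r/2}$ for $t>\mu$ and $h_\mu(t)=0$ otherwise.

**Equalized projector.** Let $\Pi=\mathbb I(\bar A>N^{-1/3})$ and $\hat k_{ij}=(A_N\Pi)_{ij}$. Draw independent uniform signs $\xi_{ij}=\xi_{ji}$ for $i\le j$, and set

$$B_{ij}=\frac2{\sqrt N}\Big(a_{ij}+\xi_{ij}\big(\hat k_{ij}-\tfrac12\big)\Big),\qquad M_{\rm eq}=\mathbb I\Big(B>2+\frac1{\log N}\Big).$$

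The added noise makes the variances nearly constant, since $k(1-k)+(k-\frac12)^2=\frac14$.

Finally, let $\beta=br/2$ and define $\ell>0$ by

$$\ell^{2\beta+1}=\frac{(\beta+1)(2\beta+1)R^2L^rn}{\beta\sigma^2},\qquad\text{so that}\quad \mathcal P_n=\frac{\sigma^2\ell}n\,\frac\beta{\beta+1}. \tag{9}$$

**Theorem 4.2** *(i) For every model and every $r\ge1$, the Pinsker filter with $\mu=8N^{-1/(r+1)}$ has $\bar{\mathcal R}\le C_r(R^2+\sigma^2)\,n^{-r/(r+1)}$.*

*For every model in $\mathcal K(b,L)$ and every $r>0$:*

*(ii) if $r+1/b>2$, the Pinsker filter with $\mu=L\ell^{-b}$ has $\bar{\mathcal R}\le(1+o(1))\mathcal P_n$;*

*(iii) if $r+1/b=2$, the Pinsker filter with $\mu=8N^{-1/2}$ has $\bar{\mathcal R}=O(n^{-r/2})$;*

*(iv) if $r+1/b<2$, the equalized projector has $\bar{\mathcal R}\le(1+o(1))\mathcal E_n$.*

*For each fixed $J$, (ii)–(iv) are uniform over the models with $t_j\le Lj^{-b}$ for all $j\ge J$.*

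Both constructions commute with relabeling the nodes, and the nodes are exchangeable. Without label noise, the error of $\hat g_M$ is $((M-I)\mathbf f)_N-M_{NN}f(x_N)$. Hence

$$\mathbb E(\hat g_M-f(x_N))^2\le\Big(\sqrt{\mathbb E\|(I-M)\mathbf f\|_N^2}+\sqrt{\mathcal D}\Big)^2+\frac{\sigma^2}N\mathbb E\operatorname{tr}M^2, \tag{10}$$

where $\mathcal D=\mathbb E[M_{NN}^2f(x_N)^2]$. For $r\ge1$ we have $\mathcal D\le R^2\,\mathbb E\operatorname{tr}M/N$.

*Proof of (i)–(iii).* In all three cases $r\ge1$, so $f$ is bounded and the complement of (3) is negligible. Also $\mu\ge2\delta$. Write $M=M_\mu$. By Weyl's inequality and Lemma 1,

$$\operatorname{tr}M\le\#\{j:t_j>\mu/5\}. \tag{11}$$

We use the standard inequality $\|X^q-Y^q\|\le C_q\|X-Y\|^{q\wedge1}$, valid for $q>0$ and PSD operators of norm at most $2$ (see [4]). For $0<q\le r/2$, functional calculus gives $\|(I-M)(\bar A+\delta)^q\|\le(\mu+\delta)^q$. Comparing $\bar A+\delta\succeq0$ with $\bar K+\tau$ yields

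$$\|(I-M)\bar K^q\|\le\|(I-M)(\bar K+\tau)^q\|\le(\mu+\delta)^q+C\delta^{q\wedge1}. \tag{12}$$

For $1\le r\le2$, (4) and (12) give

$$\|(I-M)\mathbf f\|_N\le CR\mu^{r/2}. \tag{13}$$

We can sharpen this when $\mu\asymp N^{-1/(r+a)}$ with $0<a\le1$ and $r+a>2$. Put $p=(r-1)/2>0$ and $\delta'=2\log N/\sqrt N$. Then $\delta'=o(\mu)$ and $\delta'=o(\mu^{r/2})$. The polar decomposition $S=\bar K^{1/2}U$ gives

$$\mathbf f=\bar K^{r/2}Uh+\bar K^{1/2}U(\Sigma^p-\Sigma_N^p)h.$$

Applying (12) with $q=r/2$ and with $q=1/2$,

$$\|(I-M)\mathbf f\|_N\le R\Big[(\mu+\delta)^{r/2}+C\delta^{(r/2)\wedge1}+C\mu^{1/2}(\delta')^{p\wedge1}\Big]=(1+o(1))R\mu^{r/2}. \tag{14}$$

For (i), the count in (11) is at most $5/\mu$. Insert this in (10), using (13) if $r\le2$ and (14) if $r>2$.

For (iii), we have $1<r<2$, and the count is $O(N^{1/(2b)})=O(N^{1-r/2})$. Use (10) and (13).

For (ii), the bound (14) applies with $a=1/b$. Since $h_\mu(t)\le t^2/\mu^2$, we have $M_{NN}\le1/(N\mu^2)\to0$. With (11), this gives $\mathcal D=o(\ell/n)$. By (3), $\lambda_j(\bar A)\le t_j+\delta'$, so a Riemann sum gives

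$$\operatorname{tr}M^2\le\sum_jh_\mu(t_j+\delta')^2\le(1+o(1))\,\ell\int_0^1(1-u^\beta)^2du.$$

Thus (10) is at most $1+o(1)$ times

$$R^2L^r\ell^{-2\beta}+\frac{\sigma^2\ell}n\,\frac{2\beta^2}{(\beta+1)(2\beta+1)},$$

which equals $\mathcal P_n$ by (9). ∎

Part (iv) rests on two lemmas. Both are conditional on the positions, and uniform over positions and models. Write $B=\Theta+H+D$, where

$$\Theta=2\sqrt N\,\bar K,\qquad H_{ij}=\frac{2}{\sqrt N}\Big(a_{ij}-k_{ij}+\xi_{ij}\big(k_{ij}-\tfrac12\big)\Big),\qquad D_{ij}=\frac{2\xi_{ij}(\hat k_{ij}-k_{ij})}{\sqrt N}.$$

The entries $H_{ij}$, $i\le j$, are independent, centered, bounded by $3/\sqrt N$, and of variance exactly $1/N$. For such matrices, [5, Theorem 2.12 and (2.33)] give, w.o.p.,

$$\|H\|\le2+N^{-1/2},\qquad\big|\langle u,((H-z)^{-1}-m)u'\rangle\big|\le N^{-1/3}. \tag{15}$$

Here $z$ is any fixed point of the upper half-plane, $u,u'\in\mathbb C^N$ are deterministic unit vectors, and $m=m(z)$ solves $1/m=-z-m$ with $\operatorname{Im}m>0$. Vector norms without a subscript are Euclidean.

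**Lemma 2** *W.o.p., $\|D\|\le N^{-1/7}$.*

*Proof.* We have $(\bar A\Pi-\bar K)e_i=\Pi Ee_i-(I-\Pi)\bar Ke_i$. Since $\bar K_{ii}=1/N$,

$$\|(I-\Pi)\bar Ke_i\|\le\|(I-\Pi)\bar K^{1/2}\|\,N^{-1/2}\le(N^{-1/3}+\delta)^{1/2}N^{-1/2}.$$

By Hoeffding's inequality, w.o.p. all entries of $\bar KE$ are at most $N^{-3/2}\log N$ in modulus. So

$$\|\Pi Ee_i\|\le N^{1/3}\|\bar AEe_i\|\le N^{1/3}(N^{-1}\log N+\delta^2).$$

The largest row norm $s$ of $D$ is therefore $O(N^{-1/6}\log N)$. Given the graph, $D$ is a matrix Rademacher series with variance parameter $s^2$. By [20, Theorem 4.1], $\mathbb P(\|D\|>u)\le2Ne^{-u^2/(2s^2)}$. Take $u=N^{-1/7}$. ∎

**Lemma 3** *Fix $\Gamma\ge1$ and let $\varphi(\theta)=\min(1,\theta^{-2})$. Uniformly over unit vectors $u$ in the range of $\mathbb I(\Theta\le\Gamma)$,*

$$\mathbb E\big[\|(I-M_{\rm eq})u\|^2\mid X_N\big]\le u^t\varphi(\Theta)u+o(1).$$

*Proof.* Fix $z$. Let $G=(H-z)^{-1}$, $F=(\Theta+H-z)^{-1}$ and $w=(\Theta+1/m)^{-1}u$. The vector $w$ is deterministic and $\|w\|\le1/\operatorname{Im}z$. Since $(\Theta+H-z)Gw=mu+\Theta(G-m)w$,

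$$mFu=Gw-F\Theta(G-m)w.$$

The matrix $F(\Theta+I)=I-F(H-z-1)$ has bounded norm w.o.p. Applying (15) to each eigenvector of $\Theta$ gives, w.o.p.,

$$\|\Theta(\Theta+I)^{-1}(G-m)w\|^2\le N^{-2/3}\|w\|^2\operatorname{tr}\Theta=O(N^{-1/6}).$$

Also $u^tGw=m\,u^tw+o(1)$, so $u^tFu=u^tw+o(1)$. By Lemma 2 and the boundedness of resolvents,

$$\mathbb E\big[u^t(B-z)^{-1}u\mid X_N\big]=u^t(\Theta+1/m)^{-1}u+o(1). \tag{16}$$

The function $(\theta+1/m(z))^{-1}$ preserves the upper half-plane and is asymptotic to $-1/z$. It is thus the Stieltjes transform of a probability measure $\nu_\theta$. For real $z>2$, put $\omega=-1/m>1$, so that $z=\omega+1/\omega$. If $\theta>1$, the pole at $\omega=\theta$ is an atom of mass $1-\theta^{-2}$ at $\theta+1/\theta>2$. Hence $\nu_\theta((-\infty,2])\le\varphi(\theta)$ for all $\theta\ge0$.

Suppose the lemma fails along some sequence of models, positions and vectors. Pass to a subsequence along which the spectral measure of $\Theta$ at $u$ converges weakly to a measure $\pi$ on $[0,\Gamma]$. By (16), the expected spectral measure of $B$ at $u$ converges weakly to $\int\nu_\theta\,d\pi(\theta)$. Its mass on $(-\infty,2+1/\log N]$ is the left side of the lemma. By the portmanteau theorem, this mass has upper limit at most $\int\varphi\,d\pi=\lim u^t\varphi(\Theta)u$, a contradiction. ∎

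*Proof of (iv).* Write $M=M_{\rm eq}$, and note that $r<2$. We bound the terms of (10) in turn.

*Bias.* Let $\tau'=2\sqrt N\tau\to0$ and $Q=\|(\Theta+\tau')^{-r/2}\mathbf f\|_N^2$. By Lemma 1, $\mathbb EQ\le(1+o(1))\mathcal E_n$.

Split $\mathbf f=\mathbf f_-+\mathbf f_+$, with $\mathbf f_-=\mathbb I(\Theta\le\Gamma)\mathbf f$. We have $\varphi(\theta)(\theta+\tau')^r\le(1+\tau')^r$ and $\|\mathbf f_-\|_N^2\le(\Gamma+1)^rQ$. Lemma 3 therefore gives

$$\mathbb E\big[\|(I-M)\mathbf f_-\|_N^2\mid X_N\big]\le(1+o(1))Q.$$

W.o.p. $\|B-\Theta\|\le3$. Then $B\succeq-3I$, so $\|(I-M)B\|\le3$ and $\|(I-M)\Theta\|\le6$. Consequently

$$\|(I-M)\mathbf f_+\|_N^2\le36\|\Theta^{-1}\mathbf f_+\|_N^2\le144\,\Gamma^{r-2}Q.$$

The exceptional event contributes $o(Q)$, because $\|\mathbf f\|_N^2\le CNQ$. Apply Minkowski's inequality, let $N\to\infty$, and then let $\Gamma\to\infty$. This gives

$$\mathbb E\|(I-M)\mathbf f\|_N^2\le(1+o(1))\mathcal E_n.$$

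*Variance.* Let $s=1/(\sqrt N\log N)$. W.o.p. $\|H+D\|\le2+1/(2\log N)$. By Weyl's inequality and Lemma 1,

$$\operatorname{tr}M\le\#\{j:\lambda_j(\bar K)>s/4\}\le\#\{j:t_j>s/10\}=O(s^{-1/b}).$$

As $r+1/b<2$, it follows that $\mathbb E\operatorname{tr}M/N=o(N^{-r/2})$.

*Diagonal term.* For $r\ge1$, the last bound already gives $\mathcal D=o(N^{-r/2})$. For $r<1$, let $f_1$ be the part of $f$ carried by the eigenvalues $t_j>s$. Then $\|f_1\|_\infty^2\le\|f_1\|^2_{\mathcal H}\le R^2s^{r-1}$ and $\|f-f_1\|_\rho^2\le R^2s^r$. Since $b>1$,

$$\mathcal D\le CR^2s^{r-1-1/b}/N+2R^2s^r=O(s^r)=o(N^{-r/2}).\qquad∎$$

### 4.3 Lower bound for all estimators

A single model, fixed as $n$ grows, gives both lower bounds.

**Theorem 4.3** *Let the errors be Gaussian, and let $r>0$, $b>1$, $L>0$, $\gamma>0$. There is a model with $t_j\sim Lj^{-b}$ for which*

$$\liminf_{n\to\infty}\ \frac{\inf_{\hat g}\bar{\mathcal R}(\hat g)}{\max(\mathcal E_n,\mathcal P_n)}\ge1-\gamma,$$

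*even if the estimator knows the model.*

*Proof.* Fix $d\ge4$, and $J$ so large that $\kappa=\frac12-\sum_{j\ge J}Lj^{-b}>0$. A position is $x=(\omega,(s_j)_{j\ge J})$, where $\omega$ is uniform on the sphere $\mathbb S^{d-1}$ and the $s_j$ are independent uniform signs. Identifying sign sequences with the Cantor set makes $\mathcal Q$ a compact subset of $\mathbb R^{d+1}$. Define

$$k(x,x')=\tfrac12+\kappa\langle\omega,\omega'\rangle+\sum_{j\ge J}Lj^{-b}s_js_j'.$$

This kernel is continuous and PSD, equals $1$ on the diagonal, and satisfies

$$k\ge\kappa(1+\langle\omega,\omega'\rangle),\qquad1-k\ge\kappa(1-\langle\omega,\omega'\rangle). \tag{17}$$

Each $s_j$ is an eigenfunction with eigenvalue $Lj^{-b}$. There are only $d+1$ other nonzero eigenvalues, so $t_j\sim Lj^{-b}$.

*The bound $\mathcal E_n$.* We adapt the erasure comparison of [18, 1]. Fix $0<a<1$. Choose $j=j_n$ so that $t=Lj^{-b}$ satisfies

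$$n\bar q\to a,\qquad\text{where}\quad\bar q=\frac{t^2}{\kappa^2}\,\frac{d-2}{d-3}.$$

Take $f=Rt^{r/2}s_j$. Reveal $f$, and reveal all coordinates of all positions except the signs $\zeta_i=s_j(x_i)$. It remains to show that $\zeta_N$ cannot be predicted.

For a pair $e=\{i,l\}$, put

$$\chi=\zeta_i\zeta_l,\qquad q_e=\min\Big(1,\frac{t^2}{\kappa^2(1-\langle\omega_i,\omega_l\rangle^2)}\Big).$$

Replace $a_e$ by an observation that shows $\chi$ with probability $q_e$, and nothing otherwise. We claim that this cannot increase the minimum mean squared error for $\zeta_N$.

To see this, condition on all the other observations. Write $\mathbb E[\zeta_N\mid\chi]=c_0+c_1\chi$, $V=\operatorname{Var}\chi\le1$ and $p=\mathbb P(a_e=1)$. The edge $a_e$ depends on the signs only through $\chi$, and $\operatorname{Cov}(\chi,a_e)=tV$. Observing $a_e$ therefore reduces the error by

$$c_1^2\operatorname{Var}\mathbb E[\chi\mid a_e]=\frac{c_1^2t^2V^2}{p(1-p)}\le q_ec_1^2V.$$

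The inequality uses (17) and $\operatorname{Var}\mathbb E[\chi\mid a_e]\le V$. The right side is exactly the reduction given by the new observation, which proves the claim. Replace all pairs in turn, and call a pair *open* if its product is shown.

The two possible laws of $y_i$ are at total variation distance $q_0\le Rt^{r/2}/\sigma\to0$. By maximal coupling, $y_i$ can be simulated from an observation that shows $\zeta_i$ with probability $q_0$. Make this replacement too.

The variable $1-\langle\omega_i,\omega_l\rangle^2$ has law $\mathrm{Beta}(\frac{d-1}2,\frac12)$ given $\omega_i$. Its reciprocal has mean $\frac{d-2}{d-3}$, so $\mathbb E[q_e\mid\omega_i]\le\bar q$. Integrating out endpoints one at a time, the expected number of open self-avoiding paths of length $h$ from node $N$ is at most $(n\bar q)^h$. The open cluster of $N$ thus contains a shown sign with probability at most $q_0/(1-n\bar q)\to0$.

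If it contains none, flipping all signs in the cluster leaves the observations unchanged, so $\zeta_N$ has conditional mean zero. Every estimator therefore has risk at least

$$(1-o(1))R^2t^r=(1-o(1))\Big(4a\kappa^2\,\frac{d-3}{d-2}\Big)^{r/2}\mathcal E_n.$$

The constant exceeds $1-\gamma$ when $a$ is close to $1$ and $d,J$ are large.

*The bound $\mathcal P_n$.* This is Pinsker's argument [17]. Given the positions, the graph carries no information on $f$. By Jensen's inequality, we may replace $\hat g$ by $\tilde f(x_N)=\mathbb E[\hat g\mid X_N,\boldsymbol y]$ and bound $\mathbb E\|\tilde f-f\|_\rho^2$ from below. Projecting on a ball that contains $\mathcal H_r(R)$, we may assume $\|\tilde f\|_\rho\le R$.

Fix a small $\varepsilon>0$. Let $W_j$ be i.i.d. with a smooth compactly supported density, with $\mathbb EW_j^2\le1-\varepsilon$ and Fisher information at most $1+2\varepsilon$. A smoothly truncated Gaussian has these properties. Use the prior

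$$f=\sum_{J\le j<\ell}\gamma_jW_js_j,\qquad\gamma_j^2=\frac{\sigma^2}n\big((\ell/j)^\beta-1\big).$$

By (9), the weights $\gamma_j^2(Lj^{-b})^{-r}$ are $O(1/\ell)$ and sum to $(1+o(1))R^2$. Hoeffding's inequality gives $\mathbb P(f\notin\mathcal H_r(R))\le e^{-c\ell}$. The loss is uniformly bounded under the prior, so this event contributes $o(\mathcal P_n)$.

The data have Fisher information $n/\sigma^2$ for each coefficient. The van Trees inequality [9] bounds the Bayes squared error of a coefficient from below by the reciprocal of the sum of the data and prior informations. The Bayes risk is therefore at least

$$\sum_{J\le j<\ell}\Big(\frac n{\sigma^2}+\frac{1+2\varepsilon}{\gamma_j^2}\Big)^{-1}\ge\frac{\sigma^2}{(1+2\varepsilon)n}\sum_{J\le j<\ell}\big(1-(j/\ell)^\beta\big)=\frac{1+o(1)}{1+2\varepsilon}\,\mathcal P_n.$$

Let $\varepsilon\to0$. ∎

## 5 Discussion

Theorem 4.1 confirms the rate conjectured for GKRR in [10]. Theorem 4.2 shows that the limitation does not extend to all spectral methods: a filter that vanishes on the bulk is polynomially faster.

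When $r+1/b>2$, hiding the positions has no first-order effect on the minimax risk. When $r+1/b<2$, the edges are the bottleneck. In the worst case, an eigenfunction with eigenvalue just below $1/(2\sqrt n)$ cannot be evaluated at the new node, even if $f$ is known. This is why $\mathcal E_n$ does not involve $\sigma$, $b$ or $L$.

Three questions remain. On the curve $r+1/b=2$ we obtain the rate but not the constant. Theorem 4.3 is a worst-case statement, and particular latent geometries may allow a risk below $\mathcal E_n$. Finally, like [10], we treat only dense graphs.
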